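# The Possible Learning Curves of Policy Optimization for Linear-Quadratic Control with Entropy Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which learning curves iterative policy optimization (IPO) can produce in discounted linear-quadratic control (LQC) with entropy regularization. Each IPO update closes a fraction of the optimality gap and enlarges the exploration covariance by some factor. Consecutive values of these two quantities are shown to obey two inequalities that involve no model parameter and no dimension. Conversely, every pair of finite sequences satisfying the inequalities strictly is produced exactly by IPO in some environment. In particular, every strictly decreasing positive learning curve is possible up to scale, but the improvement in cost can grow by more than a factor of four in one update only if the covariance grows too. For a single input the covariance obeys a stronger sharp law, which limits the growth of small entropy increments to the factor $\pi^2/6-1/2$.

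## 1. Introduction

A reinforcement learning algorithm is usually judged by its learning curve. When the curve flattens, the user must decide whether a sudden improvement may still come. Convergence theorems give limited guidance here, because their constants depend on the environment and on the unknown optimal policy.

Entropy-regularized methods produce a second curve, the exploration covariance. Guo, Li and Xu [1] introduced IPO for entropy-regularized LQC. They proved a global linear rate and a local rate of order $3/2$, and applied the latter to policy transfer. In their experiments the error accelerates sharply, and they stress the role of the covariance update. The gains of IPO, however, do not depend on the covariance, so it is not evident that the two curves constrain each other. We ask: *which learning curves and covariance schedules can occur together?*

**Our work.** We answer this question for finite runs of any length, up to the cases of equality. Let $p_t$ be the fraction of the optimality gap closed by an update, and let $b_t$ be the growth factor of the covariance in the next update. Put $\delta_t=1-1/b_t$ and

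$$\Lambda(s)=\frac{4s}{(1+s)^2}\quad(0\le s\le1),\qquad \Lambda(s)=1\quad(s\ge1).$$

In every environment,

$$p_{t+1}\le\Lambda(b_tp_t),\qquad \delta_{t+1}\le\Lambda(b_t\delta_t)$$

(Theorem 3.1). There are no further restrictions: all finite sequences satisfying these inequalities strictly occur exactly (Theorem 4.1). As a consequence, the latest cost decrement and the latest covariance change give a sharp bound on what the next few updates can achieve (Corollary 3.5). We also find the sharp covariance law for a single input (Theorem 5.1).

The converse is the harder part. We view IPO as a sequence of orthogonal projections and build the environment in levels. Each level makes the level above it see a cost that changes from one iteration to the next. Since the Hilbert transform is unbounded on $L^\infty$, uniformly small changes of this cost can steer the progress at one frequency while barely affecting the covariance.

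**Related works on policy iteration in LQC.** The gain update of IPO is Hewer's iteration [2], the discrete-time form of Kleinman's method [3]. Its monotonicity and local quadratic convergence are classical; see also [4]. Global linear rates appear in [5, 6], and explicit constants for inexact evaluation in [7]. These rates have constants that depend on the instance. To our knowledge, monotonicity was the only known parameter-free restriction on the sequence of costs, and the attainable curves had not been characterized.

**Related works on entropy regularization.** Linear and local quadratic rates for regularized finite Markov decision processes were proved in [8]. For Gaussian policies in LQC, [1] and the more recent papers [9, 10] prove convergence of the gain and the covariance under various updates. Our inequalities are of a different kind, since they compare consecutive steps and cannot be improved. They also apply to the unregularized Hewer iteration.

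**Related works on prescribed curves and sequential projections.** The model for our question is the theorem of Greenbaum, Pták and Strakoš [11] that GMRES can follow any nonincreasing curve. The factor $4$ appears in Gao's quantum union bound for products of projections [12], and the function $\Lambda$ in its refinement by O'Donnell and Venkateswaran [13]. Lemma 3.3 is a control counterpart of that bound, and was suggested by it. The frequency-domain recursion that we use is Wilson's Newton iteration for spectral factorization [14]; see also [15].

**Notations and organization.** We write $\preceq$ for the Loewner order, $|u|_M^2=u^\top Mu$, $\mathbf e_j$ for the coordinate vectors and $\mathbf 1$ for the all-ones vector. The index $t$ always counts iterations. Section 2 states the problem. Section 3 proves the two laws, Section 4 proves their converse, and Section 5 treats a single input. The lemmas are proved in Section 6.

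## 2. Regularized LQC Problem and IPO

### 2.1. Problem Formulation

We use the setting of [1]. The state $x_s\in\mathbb R^n$ follows $x_{s+1}=Ax_s+Bu_s+\zeta_s$, where the noise is i.i.d. with mean zero and covariance $W$. The input $u_s\in\mathbb R^k$ is drawn from $\pi(\cdot|x_s)=\mathcal N(-Kx_s,\Sigma)$. Given $Q\succeq0$, $R\succ0$, $\gamma\in(0,1)$ and $\tau>0$, the objective is

$$C(K,\Sigma)=\mathbb E\sum_{s\ge0}\gamma^s\big(x_s^\top Qx_s+u_s^\top Ru_s+\tau\log\pi(u_s|x_s)\big).$$

Call $K$ *stabilizing* if $\sqrt\gamma(A-BK)$ has spectral radius below one. For such $K$, define $P_K$ and $M_K$ by

$$P_K=Q+K^\top RK+\gamma(A-BK)^\top P_K(A-BK),\qquad M_K=R+\gamma B^\top P_KB.$$

Let $X=\mathbb E[x_0x_0^\top]+\frac{\gamma}{1-\gamma}W$, and let $\mathcal H(\Sigma)=\frac12\log\det(2\pi\mathrm e\Sigma)$ be the entropy of the policy. By [1, Section 3],

$$C(K,\Sigma)=\operatorname{Tr}(P_KX)+\frac{\operatorname{Tr}(\Sigma M_K)-\tau\mathcal H(\Sigma)}{1-\gamma}.\tag{2.1}$$

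By [1, Theorem 2.1], the optimal policy satisfies $K^*=\gamma M_*^{-1}B^\top P_*A$ and $\Sigma^*=\frac\tau2M_*^{-1}$, where $P_*=P_{K^*}$ and $M_*=M_{K^*}$.

### 2.2. Progress and Covariance Growth

With $P_t=P_{K^{(t)}}$ and $M_t=M_{K^{(t)}}$, the update is

$$K^{(t+1)}=\gamma M_t^{-1}B^\top P_tA,\qquad \Sigma^{(t+1)}=\tfrac\tau2M_t^{-1}.\tag{IPO}$$

We assume throughout that $K^*$ and $K^{(0)}$ are stabilizing and that $\Sigma^{(0)}\succ0$. Then every $K^{(t)}$ is stabilizing and $P_t\succeq P_{t+1}\succeq P_*$; the classical argument is recalled in Section 6.1. Hence the covariance is nondecreasing from $\Sigma^{(1)}$ on. Define

$$e_t=C(K^{(t)},\Sigma^{(t)})-C(K^*,\Sigma^*),\qquad p_t=1-\frac{e_{t+1}}{e_t},$$

$$b_t=\min\{b:\Sigma^{(t+2)}\preceq b\,\Sigma^{(t+1)}\}=\min\{b:M_t\preceq bM_{t+1}\},\qquad \delta_t=1-\frac1{b_t},$$

with $p_t=0$ if $e_t=0$. Thus $b_t\ge1$ is the growth of the covariance during the update whose progress is $p_{t+1}$. It does not depend on $\tau$.

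## 3. Two Universal Laws

**Theorem 3.1 (Universal laws of IPO).** *For every $t\ge0$,*

$$p_{t+1}\le\Lambda(b_tp_t),\tag{L1}$$

$$\delta_{t+1}\le\Lambda(b_t\delta_t).\tag{L2}$$

**Remark 3.2 (Angle doubling).** Write $b_t=\sec^2\theta_t$ with $\theta_t\in[0,\pi/2)$. Then (L2) says that $\theta_{t+1}\le2\theta_t$. Equivalently, $b_{t+1}\le(b_t/(2-b_t))^2$ if $b_t<2$, and there is no restriction if $b_t\ge2$.

For $b\ge1$ and $d,y\ge0$, set

$$\Phi_b(d,y)=y\,\Lambda\Big(\frac{bd}{d+y}\Big),\qquad\Phi_b(0,0)=0.$$

Then (L1) reads $e_{t+1}-e_{t+2}\le\Phi_{b_t}(e_t-e_{t+1},e_{t+1})$. The first lemma proves this for the quadratic cost from one initial state. The second allows us to add such inequalities and to include the entropy term.

**Lemma 3.3 (Law for one initial state).** *Let $x\in\mathbb R^n$ and $a_t=x^\top(P_t-P_*)x$. Then $a_{t+1}-a_{t+2}\le\Phi_{b_t}(a_t-a_{t+1},a_{t+1})$.*

**Lemma 3.4 (Properties of $\Phi_b$).** *(a) The function $\Phi_b$ is continuous, nondecreasing in each variable, concave and positively homogeneous. In particular, it is superadditive.*

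*(b) If $0\le\delta\le g<1$ and $b(1-\delta)\ge1$, then*

$$-\log(1-\delta)-\delta+\frac{\Phi_b(\delta,g-\delta)}{1-\delta}\le\Phi_b\big(\delta,-\log(1-g)-\delta\big).$$

*Proof (of Theorem 3.1).* Write $\Phi=\Phi_{b_t}$. For $u\ne0$, put $m_t=u^\top M_tu$ and $m_*=u^\top M_*u$. Lemma 3.3 with $x=\sqrt\gamma Bu$ gives

$$m_{t+1}-m_{t+2}\le\Phi(m_t-m_{t+1},\,m_{t+1}-m_*).\tag{3.1}$$

Since $1-m_{t+1}/m_t\le\delta_t$, the right side is at most $\Phi(m_t-m_{t+1},m_{t+1})\le m_{t+1}\Lambda(b_t\delta_t)$. Dividing by $m_{t+1}$ and maximizing over $u$ proves (L2).

For (L1), put $\widetilde\Sigma_t=\frac2\tau\Sigma^{(t)}$. By (2.1),

$$e_t=\operatorname{Tr}\big((P_t-P_*)X\big)+\frac{\tau E_t}{2(1-\gamma)},\qquad E_t=\operatorname{Tr}(\widetilde\Sigma_tM_t)-k-\log\det(\widetilde\Sigma_tM_*).$$

The first term is a sum of sequences covered by Lemma 3.3. By Lemma 3.4(a), it remains to prove the same inequality for $E_t$.

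Choose input coordinates in which $M_t=I$ and $M_{t+1}=\operatorname{diag}(1-\delta^i)$, so that $b_t(1-\delta^i)\ge1$. Put $g^i=1-(M_*)_{ii}\in[\delta^i,1)$ and $\ell^i=-\log(1-g^i)$. Minimizing over $\widetilde\Sigma_t$ shows that $E_t\ge-\log\det M_*$, while $E_{t+1}=-\log\det M_*-\sum_i\delta^i$. Together with Hadamard's inequality, this gives

$$E_t-E_{t+1}\ge\sum_i\delta^i,\qquad E_{t+1}\ge\sum_i(\ell^i-\delta^i).$$

Therefore

$$\begin{aligned}E_{t+1}-E_{t+2}&=\sum_i\Big(-\log(1-\delta^i)-\delta^i+\frac{(M_{t+1}-M_{t+2})_{ii}}{1-\delta^i}\Big)\\&\overset{(a)}\le\sum_i\Phi(\delta^i,\ell^i-\delta^i)\overset{(b)}\le\Phi(E_t-E_{t+1},E_{t+1}).\end{aligned}$$

Here $(a)$ uses (3.1) with $u=\mathbf e_i$ and Lemma 3.4(b), and $(b)$ uses Lemma 3.4(a). ∎

The laws yield a forecast that needs no knowledge of the optimum.

**Corollary 3.5 (Bound on future progress).** *Let $d_t=e_t-e_{t+1}$ be the observed decrease of the cost. For $j\ge1$,*

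$$d_{t+j}\le4^j\exp\big(2\mathcal H(\Sigma^{(t+j+1)})-2\mathcal H(\Sigma^{(t+1)})\big)\,d_t.$$

*If $2^j\theta_t<\pi$, then also*

$$d_{t+j}\le d_t\prod_{i=0}^{j-1}4\sec^2(2^i\theta_t).\tag{3.2}$$

*Proof.* Since $\Phi_b(d,y)\le4bd$, we have $d_{t+1}\le4b_td_t$. The first bound follows from $b_t\le\det\Sigma^{(t+2)}/\det\Sigma^{(t+1)}$, and the second from Remark 3.2. ∎

## 4. Realization of Prescribed Curves

### 4.1. Main Results

**Theorem 4.1 (There are no other laws).** *Fix $\gamma\in(0,1)$, $\tau>0$ and $N\ge1$. Let numbers $p_t\in(0,1)$ and $b_t>1$ be given for $0\le t<N$, and suppose that (L1) and (L2) hold strictly for $0\le t\le N-2$. Then there is an instance, with $Q$, $R$, $W$ and $\mathbb E[x_0x_0^\top]$ positive definite, in which IPO started from $K^{(0)}=0$ has exactly these values of $p_t$ and $b_t$.*

Taking $p_0$ small and both laws nearly tight shows that the constant in (3.2) is optimal. We record two further special cases.

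**Corollary 4.2 (Nearly constant covariance).** *Let $p_t=\tanh^2\vartheta_t$ with $\vartheta_t>0$ for $0\le t<N$. This sequence is attainable with $\max_{t<N}b_t$ arbitrarily close to $1$ if and only if $\vartheta_{t+1}\le2\vartheta_t$ for all $t\le N-2$.*

*Proof.* We have $\Lambda(\tanh^2\vartheta)=\tanh^22\vartheta$. Necessity follows from (L1) by continuity. For sufficiency, apply Theorem 4.1 with $b_t\equiv1+\eta$. ∎

When the covariance is unrestricted, any curve is possible, and a simpler construction keeps the dimension polynomial.

**Proposition 4.3 (Any decreasing curve is possible).** *For any $a_0>\dots>a_N>0$, there is an instance with $k=(N+1)(N+2)/2$ inputs and $2k(k+1)$ states in which $e_t/e_0=a_t/a_0$ for $t\le N$.*

**Remark 4.4.** The gain $K^{(0)}=0$ is optimal for the environment $(0,B)$, so these examples can be read as policy transfers in the sense of [1]. In state coordinates with $P_*=I$, they satisfy the standing assumption $\|A-BK^*\|<1/\sqrt\gamma$ of that paper. They are consistent with its rates, whose constants vary with the instance. Theorem 4.1 gives no bound on $n$ or $k$, and it does not decide which cases of equality are attained.

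### 4.2. Construction by Sweeps

A *configuration* is a list of linearly independent vectors $v_1,\dots,v_k$ in a Euclidean space, and a *probe* is any vector $r$ of that space. Let $\Pi_i$ be the orthogonal projection onto $v_i^\perp$. A *sweep* makes the simultaneous replacements

$$v_i\mapsto\Pi_k\cdots\Pi_{i+1}v_i,\qquad r\mapsto\Pi_k\cdots\Pi_1r.$$

It preserves linear independence and the span. Write $v_i^{(t)}$ and $r^{(t)}$ for the results of $t$ sweeps. The *growth factors* of the configuration are $\max_i|v_i^{(t)}|^2/|v_i^{(t+1)}|^2$. The *profile* of the probe is $(|r^{(t)}|^2)_{t=0}^N$.

**Lemma 4.5 (Sweeps are IPO updates).** *Take a configuration of $k$ vectors and finitely many probes in its span. Let $a$ be an interior point of the convex cone generated by their profiles. Then there is an instance with $k$ inputs, $2k(k+1)$ states and positive definite $Q,R,W,\mathbb E[x_0x_0^\top]$ in which IPO, started from $K^{(0)}=0$, has $M_t=\operatorname{diag}(|v_i^{(t)}|^2)$ and $(e_t)_{t=0}^N$ proportional to $a$.*

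Fix caps $c=(c_0,\dots,c_{N-1})$ with $c_t>1$. Let $\mathcal K=\mathcal K(c)$ be the set of profiles of probes that lie in the span of a configuration with growth factors at most $c_t$. Orthogonal direct sums show that $\mathcal K$ is a convex cone. Put $\mathcal K_+=\mathcal K+(0,\infty)\mathbf 1$. By adding an orthogonal component to the probe, each element of $\mathcal K_+$ is the profile of a probe *outside* the span of such a configuration.

The next lemma uses profiles that are already available as cost weights that vary with $t$.

**Lemma 4.6 (Programmed sweeps).** *Let $\Omega_t=\sum_ja_t^jG_j$ be a finite sum, where $a^j\in\mathcal K_+$, $G_j\succeq0$ and $\sum_jG_j\succ0$. Starting from $S_0=I$ and any vector $y_0$, define*

$$H_t=S_t^\top\Omega_tS_t,\qquad S_{t+1}=S_tL_t^{-1}D_t,\qquad y_{t+1}=y_t-S_tL_t^{-1}S_t^\top\Omega_ty_t.\tag{4.1}$$

*Here $D_t$ is the diagonal of $H_t$, and $L_t$ is its lower triangular part including the diagonal. If $D_t\preceq c_tD_{t+1}$ for $t<N$, then $(y_t^\top\Omega_ty_t)_{t=0}^N\in\mathcal K$.*

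For $q\in[0,1]^N$, define $a(q)\in\mathbb R^{N+1}$ by $a(q)_t=\prod_{i<t}(1-q_i)$. Let $\Lambda_0(s)=4s/(1+s)^2$ for all $s\ge0$.

**Lemma 4.7 (Adding one level).** *Let $m\in\overline{\mathcal K_+}$ have positive entries and ratios $\beta_t=m_t/m_{t+1}<c_t$. If $q\in[0,1]^N$ satisfies $q_{t+1}\le\Lambda_0(\beta_tq_t)$ for $t\le N-2$, then $a(q)\in\overline{\mathcal K}$.*

For $b\in(1,\infty)^N$, call $q\in[0,1]^N$ *$b$-admissible* if $q_{t+1}\le\Lambda(b_tq_t)$ for $t\le N-2$. Let $\mathcal A_b$ consist of the nonnegative multiples of the corresponding vectors $a(q)$. Equivalently,

$$\mathcal A_b=\{a_0\ge\dots\ge a_N\ge0:\ a_{t+1}-a_{t+2}\le\Phi_{b_t}(a_t-a_{t+1},a_{t+1})\text{ for }t\le N-2\}.$$

By Lemma 3.4(a), this is a closed convex cone.

**Lemma 4.8 (Density).** *If $(1-1/b_t)_{t<N}$ is $b$-admissible and $b_t<c_t$ for all $t$, then $\mathcal A_b\subset\overline{\mathcal K(c)}$.*

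*Proof (of Theorem 4.1).* Choose $b'$ with $1<b_t'<b_t$, so close to $b$ that $p$, $\delta$ and $(1-1/b'_t)_t$ are all strictly $b'$-admissible. Then $a(p)$ and $a(\delta)$ are interior points of $\mathcal A_{b'}$. Lemma 4.8 gives $\mathcal A_{b'}\subset\overline{\mathcal K(b)}$. A convex subset of $\mathbb R^{N+1}$ has the same interior as its closure, so $a(p)$ and $a(\delta)$ are interior points of $\mathcal K(b)$.

In particular, $a(\delta)\in\mathcal K_+$. Take a probe outside the span with this profile, and insert it as the first vector of its configuration. Its squared length is divided by $b_t$ in sweep $t$, so the enlarged configuration has growth factors exactly $b_t$.

Next, $a(p)$ is interior to the cone generated by finitely many elements of $\mathcal K(b)$. Form the orthogonal direct sum of their configurations and the one just built. Its growth factors are exactly $b_t$, and Lemma 4.5 gives the required instance. ∎

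*Proof (of Proposition 4.3).* We claim that the vector with $j$ ones followed by zeros is a limit of profiles of probes in the span of $j$ vectors. For $j=1$, take $r=v_1$ of unit length.

Given $v'_1,\dots,v'_j$ and a probe $r$ in their span, choose a new unit vector $z$ orthogonal to them. Set

$$v_i=\varepsilon^{-1}z+\sum_{l=i}^jv'_l,\qquad1\le i\le j+1.$$

As $\varepsilon\to0$, each $\Pi_i$ tends to the projection onto $z^\perp$. Also $\Pi_{i+1}v_i=\Pi_{i+1}v_i'$. After one sweep, the first $j$ vectors and the probe therefore tend to $v'_1,\dots,v'_j$ and $r$, while the last vector is parallel to $z$. By continuity of sweeps, the limiting profile is the old one with its first entry repeated. This proves the claim.

These $N+1$ step vectors form a basis in which $a$ has positive coordinates, and this persists under small perturbations of the basis. Apply Lemma 4.5 to the direct sum of the approximating configurations. ∎

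## 5. The Single-Input Case

The construction above uses many inputs. With one input, (L2) is replaced by a stronger law.

**Theorem 5.1 (Sharp law for one input).** *If $k=1$, then $b_{t+1}\le\Psi(b_t)$, where*

$$\frac1{\Psi(b)}=\frac2{1+b}\sum_{j\ge1}\frac1{j(jb+1)}.$$

*For each $b>1$, the supremum of $b_1$ over single-input instances with $b_0=b$ equals $\Psi(b)$.*

**Remark 5.2.** Here $\frac12\log b_t$ is the increment of the policy entropy. Differentiating the series gives $\log\Psi(b)\sim(\pi^2/6-1/2)\log b$ as $b\downarrow1$. Thus the entropy need not be concave in $t$, but a small increment can grow by at most about $14.5\%$ in one update. As $b\to\infty$, $\Psi(b)\sim3b^2/\pi^2$.

**Lemma 5.3 (Frequency form of IPO).** *Let $k=1$. There are functions $\Gamma_t$, analytic on the closed unit disc, with $\Gamma_t(0)=1$ and $\operatorname{Re}\Gamma_t\ge0$, such that $f_t=(1-\Gamma_t)/(1+\Gamma_t)$ satisfies*

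$$1/b_t=1-\|f_t\|_{H^2}^2,\qquad\operatorname{Re}\Gamma_{t+1}=b_t(1-|f_t|^2)\quad\text{on the unit circle}.$$

*Every real rational function that is analytic with positive real part on the closed disc, and equals $1$ at $0$, occurs as $\Gamma_0$.*

*Proof (of Theorem 5.1).* Put $b=b_t$. If $b=1$, then $f_t=0$ and $\Gamma_{t+1}=1$, so $b_{t+1}=1=\Psi(1)$.

Otherwise $\Gamma_{t+1}$ maps the open disc into the strip $0<\operatorname{Re}z<b$. Let $\Gamma_*$ be the conformal map onto this strip with $\Gamma_*(0)=1$ and $\Gamma_*'(0)>0$, and put $f_*=(1-\Gamma_*)/(1+\Gamma_*)$. Then $f_{t+1}$ is the composition of $f_*$ with an analytic self-map of the disc fixing $0$. Littlewood's theorem [16, Theorem 1.7] says that such a composition does not increase the $H^2$ norm. Hence $1/b_{t+1}\ge1-\|f_*\|_{H^2}^2$.

Where $\Gamma_*=x+\mathrm iy$, we have $1-|f_*|^2=4x/((1+x)^2+y^2)$. The bounded harmonic function on the strip with these values on $x=0$ and $x=b$ is

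$$U(x,y)=\frac{4b}{1+b}\int_0^\infty\mathrm e^{-(1+b)\xi}\,\frac{\sinh\xi x}{\sinh\xi b}\cos(\xi y)\,d\xi.$$

The mean value property and the expansion $1/\sinh\xi b=2\sum_{j\ge1}\mathrm e^{-(2j-1)b\xi}$ give

$$1-\|f_*\|_{H^2}^2=U(1,0)=\frac{4b}{1+b}\sum_{j\ge1}\Big(\frac1{2jb}-\frac1{2jb+2}\Big)=\frac1{\Psi(b)}.$$

For sharpness, let $\Gamma$ be a Fejér mean of $\Gamma_*$. It is a real polynomial with $\Gamma(0)=1$ and $0<\operatorname{Re}\Gamma<b$ on the circle. By the Fejér–Riesz theorem, there is a real polynomial $f$ with $f(0)=0$ and $|f|^2=1-\operatorname{Re}\Gamma/b$ on the circle. Take $\Gamma_0=(1-f)/(1+f)$ in Lemma 5.3. Then $b_0=b$ and $\Gamma_1=\Gamma$. The Fejér means converge to $\Gamma_*$ in $H^2$, so $f_1\to f_*$ in $H^2$ and $b_1\to\Psi(b)$. ∎

## 6. Detailed Proofs

Absorbing $\sqrt\gamma$ into $A$ and $B$ removes $\gamma$ from the formulas for $P_K$, $M_K$ and $K^{(t+1)}$. We use this normalization throughout the section.

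### 6.1. Proofs in Section 3

Let $K$ be stabilizing and let $K'$ be its update. Then

$$x^\top Qx+u^\top Ru+|Ax+Bu|_{P_K}^2-|x|_{P_K}^2=|u+K'x|_{M_K}^2-|(K-K')x|_{M_K}^2.\tag{6.1}$$

Indeed, both sides have the same quadratic part and minimizer in $u$, and both vanish at $u=-Kx$.

Suppose that $x$ is a complex eigenvector of $A-BK'$ with eigenvalue of modulus at least one. Taking $u=-K'x$ in (6.1) forces $(K-K')x=0$, which contradicts the stability of $K$. Hence $K'$ is stabilizing.

For a square-summable noiseless trajectory $z=(x_s,u_s)_{s\ge0}$, define the seminorm $\|z\|^2=\sum_s(x_s^\top Qx_s+u_s^\top Ru_s)$. Summing (6.1) gives the usual cost difference identity [1, 5]:

$$\|z\|^2=|x_0|^2_{P_K}+\sum_s|u_s+K'x_s|_{M_K}^2-\sum_s|(K-K')x_s|_{M_K}^2.\tag{6.2}$$

It implies $P_{K'}\preceq P_K$. With $K=K^*$, it shows that the trajectory $z^*$ of $K^*$ has least seminorm in the affine space of trajectories from $x_0$. Consequently,

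$$\|z-z^*\|^2=\|z\|^2-|x_0|_{P_*}^2.\tag{6.3}$$

#### 6.1.1. Proof of Lemma 3.3

Assume $a_{t+1}>a_{t+2}$, since otherwise there is nothing to prove. Let $z'$, $z''$ and $z^*$ be the trajectories from $x$ under $K^{(t+1)}$, $K^{(t+2)}$ and $K^*$. Put $v_s=(K^{(t+1)}-K^{(t+2)})x_s''$. Applying (6.2) to $z''$ with $K=K^{(t+1)}$ gives

$$\sum_s|v_s|_{M_{t+1}}^2=a_{t+1}-a_{t+2}.$$

For $\alpha\ge0$, the trajectory $z=(\alpha+1)z'-z''$ starts from $\alpha x$ and satisfies $u_s+K^{(t+1)}x_s=-v_s$. Apply (6.2) to it with $K=K^{(t)}$, and drop the last sum. Using (6.3) and $M_t\preceq b_tM_{t+1}$, we obtain

$$\|(\alpha+1)(z'-z^*)-(z''-z^*)\|^2\le\alpha^2a_t+b_t(a_{t+1}-a_{t+2}).$$

Put $\Delta=\sqrt{a_{t+1}}-\sqrt{a_{t+2}}>0$. By the triangle inequality and (6.3),

$$(\alpha\sqrt{a_{t+1}}+\Delta)^2-\alpha^2a_t\le b_t(a_{t+1}-a_{t+2}).$$

As this holds for all $\alpha\ge0$, we have $a_t>a_{t+1}$. The maximum of the left side is $\Delta^2a_t/(a_t-a_{t+1})$. Hence

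$$\frac{\sqrt{a_{t+1}}-\sqrt{a_{t+2}}}{\sqrt{a_{t+1}}+\sqrt{a_{t+2}}}\le b_t\,\frac{a_t-a_{t+1}}{a_t}.$$

The nondecreasing function $\Lambda$ maps the left side to $1-a_{t+2}/a_{t+1}$, which proves the lemma. ∎

#### 6.1.2. Proof of Lemma 3.4

Fix $\delta>0$. Put $\sigma=b\delta$ and $F(y)=\Phi_b(\delta,y-\delta)$ for $y\ge\delta$. For $y\le\sigma$, we have $F(y)=y-\delta$. For $y\ge\sigma$,

$$F(y)=\frac{4\sigma y(y-\delta)}{(y+\sigma)^2},\qquad F'(y)=\frac{4\sigma(2\sigma+\delta)(y-\rho)}{(y+\sigma)^3},\qquad\rho=\frac{\delta\sigma}{2\sigma+\delta}\in\Big[\frac\delta3,\frac\sigma3\Big].$$

Thus $F'$ is positive and continuous, and

$$-\frac{F''(y)}{F'(y)}=\frac{2y-\sigma-3\rho}{(y+\sigma)(y-\rho)}\ge0\qquad(y>\sigma).\tag{6.4}$$

So $\Phi_b$ is nondecreasing and concave in its second variable. Homogeneity then gives joint concavity. Continuity and monotonicity in the first variable are clear from the definition. This proves (a).

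Part (b) is trivial if $\delta=0$. Otherwise, put $\lambda=-\log(1-\delta)$ and $\ell=-\log(1-g)\ge\lambda$. By hypothesis, $\sigma\ge\delta/(1-\delta)\ge\lambda$. The trapezoid bound for $\int_0^\delta dx/(1-x)$ gives $\sigma+3\rho\ge\sigma+\delta\ge2\lambda$. Also $(y+\sigma)(y-\rho)\ge y^2$ for $y\ge\sigma$. By (6.4),

$$-\frac{F''(y)}{F'(y)}\le\frac2y\Big(1-\frac\lambda y\Big)_+\qquad(y\ne\sigma).$$

Integrate from $g$ to $\ell$ and use $\ell\le2\sinh(\ell/2)=g\,\mathrm e^{\ell/2}$. This yields

$$\log\frac{F'(g)}{F'(\ell)}\le2\Big(1-\frac\lambda\ell\Big)\log\frac\ell g\le\ell-\lambda.$$

Since $d\ell/dg=\mathrm e^\ell$, the function $F(\ell)-F(g)/(1-\delta)$ is nondecreasing in $g$. At $g=\delta$ it equals $F(\lambda)=\lambda-\delta$, which proves (b). ∎

### 6.2. Proofs in Section 4

#### 6.2.1. Proof of Lemma 4.5

Let $V=[v_1,\dots,v_k]$. The state is $(z_0,\dots,z_k)$ with $z_j\in\mathbb R^k\times\mathbb R^k$, and the noiseless dynamics are

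$$z_0^+=0,\qquad z_j^+=z_{j-1}+u_j\,(0,\mathbf e_j)\quad(1\le j\le k),$$

where $u_j$ is the $j$th input. Take $R=\varepsilon I$ and $Q=\operatorname{diag}(\varepsilon I,\dots,\varepsilon I,Q_k)$.

This system is a pipeline in which items entering at different times do not interact. An item that starts as $z_0=(\xi,0)$ receives the inputs $u_1,\dots,u_k$ in turn and ends as $z_k=(\xi,u)$. Its total cost is $|(\xi,u)|^2_{Q_k}$ plus $\varepsilon$ times a fixed quadratic form in $(\xi,u)$. Choose $Q_k$ so that this total equals

$$|V(\xi+u)|^2+|\xi|^2.$$

This form is positive definite, so $Q_k\succ0$ for small $\varepsilon$. Since $A$ is nilpotent and $Q\succ0$, both $K^{(0)}=0$ and $K^*$ are stabilizing.

If each $u_j$ depends only on $z_{j-1}$, then $P_K$ is block diagonal, $M_K$ is diagonal, and the next gain has the same structure. So all iterates have this structure.

Let $r=V\xi$. We claim that if the item follows $K^{(t)}$ with a number $\alpha_j$ added to its $j$th input, then

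$$V(\xi+u)=r^{(t)}+\sum_j\alpha_jv_j^{(t)}.$$

This is clear for $t=0$. Relative to $K^{(t)}$, the gain $K^{(t+1)}$ chooses each $\alpha_j$ in turn to minimize the cost, with the later ones set to zero. That choice applies the projection $\Pi_j$. An extra unit of input $j$ adds $v_j^{(t)}$, which then passes through $\Pi_{j+1},\dots,\Pi_k$. This proves the claim by induction.

It follows that $M_t=\operatorname{diag}(|v_j^{(t)}|^2)$. The optimal cost of the item is $|\xi|^2$, so the state $x=((\xi,0),0,\dots,0)$ satisfies $x^\top(P_t-P_*)x=|r^{(t)}|^2$.

Let $x^j$ be the states corresponding to the given probes, and let $a^j$ be their profiles. Fix $\Sigma^{(0)}$, take $W=I$, and let $\mathbb E[x_0x_0^\top]=I+\sum_j\lambda_jx^j(x^j)^\top$ with $\lambda_j\ge0$. The iterates do not depend on the $\lambda_j$. By (2.1), $(e_t)_{t\le N}=a^0+\sum_j\lambda_ja^j$ for a fixed vector $a^0$. Since $a$ is an interior point, $\kappa a-a^0$ belongs to the cone generated by the profiles for large $\kappa$. We can therefore arrange $e_t=\kappa a_t$. ∎

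#### 6.2.2. Proof of Lemma 4.6

Let $V$ be the matrix of a configuration, and let $L$ and $D$ be the lower triangular part and the diagonal of $V^\top V$. The sweep sends $r$ to $r+V\alpha$, where $v_i^\top(r+\sum_{j\le i}\alpha_jv_j)=0$ for every $i$. That is, $V^\top r+L\alpha=0$. Similarly, it sends $v_i$ to $V\alpha$ with $L\alpha=D\mathbf e_i$. A sweep is therefore the map

$$r\mapsto r-VL^{-1}V^\top r,\qquad V\mapsto VL^{-1}D.\tag{6.5}$$

Let $n$ denote the size of the $G_j$. For each $j$, take a configuration obeying the caps in a space $\mathcal E_j$, with a probe $r_j$ outside its span whose profile is $a^j$. In $\bigoplus_j\mathbb R^n\otimes\mathcal E_j$, define

$$Z_ty=\bigoplus_j(G_j^{1/2}y)\otimes r_j^{(t)},\qquad\text{so that}\quad Z_t^\top Z_t=\Omega_t.$$

List first the $n$ columns of $Z_0$. After them, list the $n$ orthogonal copies of the $j$th configuration in $\mathbb R^n\otimes\mathcal E_j$, for every $j$. This list is independent, because each $r_j$ is outside its span and $\sum_jG_j\succ0$. Take the probe $Z_0y_0$.

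The copies evolve on their own, and the product of their projections sends $Z_t$ to $Z_{t+1}$. By (6.5) and induction, after $t$ sweeps the first $n$ vectors are the columns of $Z_tS_t$, and the probe is $Z_ty_t$. The squared lengths of these columns are the entries of $D_t$. Hence all growth factors obey the caps, and the probe has the stated profile. ∎

#### 6.2.3. Proof of Lemma 4.7

We first prove the following claim for $1\le T\le N$.

*Claim.* Suppose that the projection of $\mathcal K_+$ onto the coordinates $0,\dots,T-1$ spans $\mathbb R^T$. Let $m$ be as in the lemma, and let $q_0,\dots,q_{T-1}$ satisfy its inequalities. Then some element of $\overline{\mathcal K}$ has $t$th coordinate $\prod_{i<t}(1-q_i)$ for all $t\le T$.

Profiles are nonincreasing, so those with first entry $1$ form a bounded set. We may therefore pass to limits in $q$. By successive small perturbations, assume that $0<q_t<1$ and $q_{t+1}<\Lambda_0(\beta_tq_t)$. By a further perturbation, assume that $m\in\mathcal K_+$.

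*Step 1: the weights.* For $i<T$, choose $a^{i,+},a^{i,-}\in\mathcal K_+$ such that, for $t<T$, the difference $a_t^{i,+}-a_t^{i,-}$ is $1$ if $t=i$ and $0$ otherwise. This is possible because $\mathcal K_+-\mathcal K_+$ is the linear span of $\mathcal K_+$.

Let $0<\eta\le1$. Take a smooth even function $\chi$ on the circle with $0\le\chi\le1$, $\chi(\pi/2)=1$ and $\|\chi\|_{L^2}\le\eta$. For smooth even functions $g_i$ with $|g_i|\le1$, to be chosen in Step 4, set

$$\omega_t=(1-\chi)m_t+\chi m_0+\eta\sum_{i<T}\big[(1+g_i)a_t^{i,+}+(1-g_i)a_t^{i,-}\big].$$

For $t<T$, the only one of the functions $g_i$ that affects $\omega_t$ is $g_t$, through the term $\eta g_t$. With constants independent of $\eta$, $\chi$ and the $g_i$,

$$\kappa^{-1}\le\omega_t\le\kappa,\qquad\|\omega_t-m_t\|_{L^2}=O(\eta),\qquad\omega_t(\pi/2)=m_0+O(\eta).\tag{6.6}$$

Let $\Omega_t$ be the $n\times n$ Toeplitz matrix $(\widehat\omega_t(i-j))_{i,j}$. It has the form required in Lemma 4.6, since nonnegative even functions have real positive semidefinite Toeplitz matrices.

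*Step 2: the growth factors.* All bounds in this step are uniform in $n$ and the $g_i$. The matrix $S_t$ is unit lower triangular, so $D_t\succeq\kappa^{-1}I$. Since $L_t+L_t^\top=H_t+D_t$, we get $\|L_t^{-1}\|\le2\kappa$. By (4.1) and induction, $S_t$, $H_t$ and $D_t$ are bounded for $t\le N$.

Put $\|Y\|_{\rm col}=\max_i|Y\mathbf e_i|$. Triangular truncation does not increase this norm, and $\|ZY\|_{\rm col}\le\|Z\|\|Y\|_{\rm col}$. By (6.6), $\|\Omega_t-m_tI\|_{\rm col}=O(\eta)$. Now use

$$H_t-m_tI=S_t^\top\Omega_t(S_t-I)+S_t^\top(\Omega_t-m_tI)+m_t(S_t^\top-I),$$

$$S_{t+1}-S_t=-S_tL_t^{-1}(L_t-D_t).$$

The last term of the first identity is strictly upper triangular. Induction therefore gives $\|S_t-I\|_{\rm col}=O(\eta)$ and $\|L_t-m_tI\|_{\rm col}=O(\eta)$. In particular,

$$D_t=m_tI+O(\eta).\tag{6.7}$$

Since $\beta_t<c_t$, Lemma 4.6 applies for small $\eta$ and all $n$.

*Step 3: the limit $n\to\infty$.* Consider (4.1) on $\ell^2(\mathbb N)$ with the infinite Toeplitz matrices. All of $H_t,L_t,D_t,S_t$ are then Toeplitz. Their symbols are, respectively,

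$$w_t=|\varphi_t|^2\omega_t,\qquad l_t=\sum_{j\ge0}\widehat w_t(j)\mathrm e^{\mathrm ij\theta},\qquad\mu_t=\widehat w_t(0),\qquad\varphi_t=\prod_{i<t}\frac{\mu_i}{l_i}.\tag{6.8}$$

To see this by induction, note that $l_t$ is smooth and $2\operatorname{Re}l_t=w_t+\mu_t>0$. So $1/l_t$ is smooth and extends analytically to the disc. Symbols multiply exactly when a Toeplitz operator is multiplied by a lower triangular one on the right, or by an upper triangular one on the left.

Extend each finite $\Omega_t$ by $m_tI$ on the remaining coordinates, and mark the resulting operators with a superscript $n$. Then $\Omega_t^n\to\Omega_t$ strongly. Suppose that $S_t^n$ and its transpose converge strongly to $S_t$ and its transpose. Then $H_t^n$ and $D_t^n$ converge strongly, and each column of $L_t^n$ and $(L_t^n)^\top$ converges. For finitely supported $y$,

$$(L_t^n)^{-1}L_ty-y=(L_t^n)^{-1}(L_t-L_t^n)y\to0.$$

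The vectors $L_ty$ are dense and the inverses are uniformly bounded. Hence $(L_t^n)^{-1}\to L_t^{-1}$ strongly, and the same argument applies to the transposes. This completes the induction.

It follows that $\mu_t=m_t+O(\eta)$, by (6.7). It also follows that the profile of the infinite recursion lies in $\overline{\mathcal K}$ for every finitely supported $y_0$. Complex $y_0$ are allowed, by adding the profiles of the real and imaginary parts.

Take $y_0$ to be the normalized restriction of $(\mathrm e^{-\mathrm ij\pi/2})_j$ to a long initial interval. As the length grows, these vectors are approximate eigenvectors of every Toeplitz operator with continuous symbol, with eigenvalue the value of the symbol at $\pi/2$. Define $\nu_t>0$ and $h_t\in\mathbb R$ by

$$\nu_t=\frac{w_t(\pi/2)}{\mu_t},\qquad\frac{2l_t(\pi/2)}{\mu_t}=1+\nu_t+\mathrm ih_t,\qquad\text{and put}\quad\widetilde q_t=\frac{4\nu_t}{(1+\nu_t)^2+h_t^2}.$$

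In the limit, (4.1) multiplies $y_t$ by $1-2\nu_t/(1+\nu_t+\mathrm ih_t)$, whose squared modulus is $1-\widetilde q_t$. Therefore

$$\Big(\omega_t(\pi/2)\prod_{i<t}(1-\widetilde q_i)\Big)_{t=0}^N\in\overline{\mathcal K}.\tag{6.9}$$

Moreover, (6.6) and (6.8) give

$$\nu_0=1+O(\eta),\qquad\nu_{t+1}=\frac{\omega_{t+1}(\pi/2)}{\omega_t(\pi/2)}\,\frac{\mu_t}{\mu_{t+1}}\,\widetilde q_t=\beta_t\widetilde q_t+O(\eta).\tag{6.10}$$

*Step 4: steering the progress.* The even functions

$$\psi_J(\theta)=\sum_{j=1}^J\frac{\sin(j\pi/2)}j\cos j\theta$$

are uniformly bounded, because the partial sums of $\sum_j\sin(jx)/j$ are. They have mean zero and vanish at $\pi/2$.

Once $g_0,\dots,g_{t-1}$ are fixed, so is $\varphi_t$. Take $g_t=\lambda\psi_J/|\varphi_t|^2$. The condition $|g_t|\le1$ holds for all $\lambda$ in an interval around $0$ that does not depend on $J$. This choice adds $\eta\lambda\psi_J$ to $w_t$. It leaves $\mu_t$ and $\nu_t$ unchanged, and it changes $h_t$ by

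$$\frac{\eta\lambda}{\mu_t}\sum_{j\le J,\ j\text{ odd}}\frac1j.$$

The sum diverges as $J\to\infty$. So $h_t$ can be given any real value, and $\widetilde q_t$ any value in $(0,\Lambda_0(\nu_t)]$.

For small $\eta$, (6.10) and the strict inequalities allow us to choose $\widetilde q_t=q_t$ successively for $t<T$. Letting $\eta\to0$ in (6.9) proves the claim.

*Step 5: the spanning hypothesis.* It holds for $T=1$, because $\mathbf 1\in\mathcal K_+$. Suppose that it holds for $T$. The claim with $m=\mathbf 1$ shows that the projection of the cone $\overline{\mathcal K}$ onto the coordinates $0,\dots,T$ has nonempty interior. So the hypothesis holds for $T+1$. The claim with $T=N$ is the lemma. ∎

#### 6.2.4. Proof of Lemma 4.8

Let $\mathcal A^j=\{a\in\mathcal A_b:a_0=1,\ a_j=\dots=a_N\}$. This set is compact and convex. We show that $\mathcal A^j\subset\overline{\mathcal K}$ by induction on $j$. For $j=0$, use Lemma 4.7 with $m=\mathbf 1$ and $q=0$.

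For $j\ge1$, it suffices to treat a nonconstant extreme point $a=a(q)$ of $\mathcal A^j$, where we set $q_t=0$ if $a_t=0$. Let $i\le j-1$ be the last index with $q_i>0$. Then $0<q_t<1$ for $t<i$.

Call $t$ *saturated* if $b_tq_t>1$. Two consecutive indices $t,t+1<i$ cannot both be saturated. If they were, multiplying $a_{t+2},\dots,a_N$ by $1\pm\varepsilon$ would change only $q_{t+1}$. Both constraints involving $q_{t+1}$ would keep the right side $1$, so $a$ would not be extreme.

Define

$$\beta_t=\min\Big\{b_t,\frac1{q_tq_{t+1}}\Big\}\quad(t<i),\qquad\beta_t=1\quad(t\ge i),\qquad q_t'=1-\frac1{\beta_t}.$$

First, $q_{t+1}\le\Lambda_0(\beta_tq_t)$ for all $t\le N-2$. This is trivial for $t\ge i$. If $t<i$ is not saturated, then $\beta_t=b_t$, and the inequality is the admissibility of $q$. If $t<i$ is saturated, then $1\le\beta_tq_t\le1/q_{t+1}$, and so

$$\Lambda_0(\beta_tq_t)\ge\Lambda_0(1/q_{t+1})=\Lambda_0(q_{t+1})\ge q_{t+1}.$$

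Second, $q'$ is $b$-admissible. Only the constraints with $t+1<i$ need checking. If $\beta_t=b_t$, the hypothesis gives $q'_{t+1}\le1-1/b_{t+1}\le\Lambda(b_tq_t')$. Otherwise $t$ is saturated, so $t+1$ is not, and

$$q'_{t+1}=1-\frac1{b_{t+1}}\le1-q_{t+1}\le1-q_tq_{t+1}=q_t'\le\Lambda(b_tq_t').$$

Hence $m=a(q')$ lies in $\mathcal A^{j-1}\subset\overline{\mathcal K}\subset\overline{\mathcal K_+}$. Its entries are positive, and its ratios are $\beta_t\le b_t<c_t$. Lemma 4.7 now gives $a\in\overline{\mathcal K}$. ∎

### 6.3. Proofs in Section 5

#### 6.3.1. Proof of Lemma 5.3

Drive the noiseless system from $x_0=0$ by $u_s=-K^{(t)}x_s+v_s$. By Parseval's identity, the cost is

$$\frac1{2\pi}\int w_t(\theta)\Big|\sum_sv_s\mathrm e^{\mathrm is\theta}\Big|^2d\theta,$$

where $w_t\ge0$ is continuous with mean $M_t$. The transfer function from $u+K^{(t+1)}x$ to $(K^{(t)}-K^{(t+1)})x$ is

$$f_t(z)=z\,(K^{(t)}-K^{(t+1)})\big(I-z(A-BK^{(t+1)})\big)^{-1}B.$$

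It is analytic on the closed disc and vanishes at $0$. Identity (6.2) gives $w_{t+1}=M_t(1-|f_t|^2)$. Taking means gives $1/b_t=1-\|f_t\|_{H^2}^2$.

The transfer function from $u+K^{(t+1)}x$ to $u+K^{(t)}x$ is $1+f_t$, so $w_{t+1}=w_t|1+f_t|^2$. Its reciprocal is analytic on the closed disc, because $K^{(t)}$ is stabilizing. Thus $\Gamma_t=(1-f_t)/(1+f_t)$ is analytic there, and $\operatorname{Re}\Gamma_t=w_t/M_t$ on the circle. This gives $\operatorname{Re}\Gamma_{t+1}=b_t(1-|f_t|^2)$.

Finally, let $\Gamma$ be a rational function as in the lemma, and choose $0<R<\min_{|z|=1}\operatorname{Re}\Gamma$. By Fejér–Riesz factorization,

$$\operatorname{Re}\Gamma-R=|z\,h^\top(I-zA)^{-1}B|^2\qquad(|z|=1)$$

for some real $A,B,h$ with $A$ of spectral radius below one. Take $Q=hh^\top$ and $K^{(0)}=0$. Both $K^{(0)}$ and $K^*$ are stabilizing, and $w_0=\operatorname{Re}\Gamma$. Hence $M_0=1$ and $\Gamma_0=\Gamma$. ∎
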